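\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}

\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Que}[Th]{Problem}

\DeclareMathOperator{\signdim}{sign.dim}
\DeclareMathOperator{\stor}{inf.stor}
\DeclareMathOperator{\asym}{asymm}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title[Signaling dimension and projective images]{On the signaling dimension of convex bodies and their projective images}
\author{Claude}
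\date{Autonomous unpublished manuscript}

\begin{abstract}
The signaling dimension of a convex state space is the least number of classical messages with which, given shared randomness, all of its input-output statistics can be reproduced exactly. It is at least the Minkowski asymmetry plus one, but cross-polytopes show that no function of the asymmetry bounds it from above.

We prove that the two quantities agree up to a constant factor once both are maximized over the projective images of the body. If $a$ is the supremum of the asymmetries of these images, then their largest signaling dimension lies between $a+1$ and $\lceil\frac{\eu}{\eu-1}(a+2)\rceil$, whatever the affine dimension. For the body itself this is an upper bound, and it is a two-sided estimate if the effect cone is homogeneous. The result comes from a theorem on arbitrary finite channels: if no postselection on the output raises the information storability above $r$, then $\lceil\frac{\eu}{\eu-1}(r+1)\rceil$ messages suffice for exact simulation.
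\end{abstract}

\maketitle

\section{Preliminaries}

This section fixes the terminology, which mostly follows \cite{A,BF,F}, and describes postselection for channels and for state spaces.

A matrix $M=(M_{ij})$ is \emph{stochastic} if its columns are probability vectors. We view it as a channel with input $j$ and output $i$. For a set $S$ of rows, we put $M_j(S)=\sum_{i\in S}M_{ij}$.

\begin{Def}
The \emph{signaling dimension} $\signdim M$ of a stochastic matrix $M$ is the least $n$ for which $M$ lies in the convex hull of the stochastic matrices with at most $n$ nonzero rows. Its \emph{information storability} is
\[
 \stor M=\sum_i\max_j M_{ij}.
\]
\end{Def}

Thus $\signdim M$ is the number of messages needed to simulate $M$ exactly with shared randomness. If the parties may share arbitrary no-signaling correlations instead, then the number needed is $\lceil\stor M\rceil$, and this can be smaller by an arbitrarily large factor~\cite{CLMW}.

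Throughout, $K\subset\R^d$ is a convex body, that is, a compact convex set with nonempty interior, and $d\ge1$.

\begin{Def}
The affine functions that are nonnegative on $K$ are called \emph{effects}; they form the \emph{effect cone}. Effects $e_1,\dots,e_k$ with $\sum e_i=1$ form a \emph{measurement}. Together with points $p_1,\dots,p_l\in K$, a measurement determines the \emph{transition matrix} $(e_i(p_j))$. We define $\signdim K$ and $\stor K$ as the suprema of $\signdim M$ and $\stor M$ over the transition matrices $M$ of $K$.
\end{Def}

\begin{Def}
The \emph{Minkowski asymmetry} $\asym K$ is the least $m\ge1$ for which there is a point $z\in K$ such that $z+y\in K$ always implies $z-y/m\in K$.
\end{Def}

\begin{Rem}
We have
\begin{equation}\label{basic}
 \asym K+1=\stor K\le\signdim K\le d+1.
\end{equation}
The equality is due to Matsumoto and Kimura \cite[Theorem 1]{MK}. For the inequalities, see \cite[Theorem 1.2]{F}.
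\end{Rem}

Simulations will be constructed by means of the following criterion, which goes back to \cite{FW}; cf.\ \cite[Proposition 2.1]{BF}.

\begin{Pro}\label{hall}
We have $\signdim M\le n$ if and only if there is a random set $X$ of at most $n$ rows such that
\begin{equation}\label{Hall}
 \Prob(X\cap S\ne\emptyset)\ge M_j(S)
\end{equation}
for every column $j$ and every set $S$ of rows.
\end{Pro}

\begin{proof}
If $M$ is the expectation of a random stochastic matrix with at most $n$ nonzero rows, let $X$ be the set of these rows. Conversely, assume \eqref{Hall}. By the Supply--Demand Theorem \cite[2.1.5.\ Corollary]{LP}, for each $j$ we can couple $X$ with a random row $I_j\in X$ whose law is column $j$ of $M$. The conditional laws of the $I_j$ given $X$ are the columns of a stochastic matrix that vanishes outside the rows in $X$. The expectation of this matrix is $M$.
\end{proof}

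\begin{Def}
A vector $w$ of nonnegative weights on the rows of $M$ is \emph{admissible} if $\sum_i w_iM_{ij}>0$ for all $j$. The \emph{postselected channel} $M^w$ and the \emph{postselected storability} of $M$ are
\[
 M^w_{ij}=\frac{w_iM_{ij}}{\sum_{i'}w_{i'}M_{i'j}},\qquad
 \stor^*M=\sup_{w\text{ admissible}}\stor M^w.
\]
\end{Def}

The channel $M^w$ arises if the receiver accepts outcome $i$ with probability proportional to $w_i$ and the rejected rounds are discarded. By continuity, it is enough to take the supremum over strictly positive weights. In the terminology of Langberg and Schulman \cite{LS}, $\stor^*M$ is the total sensitivity of the family of columns.

\begin{Def}
For an effect $g$ that is strictly positive on $K$, the set
\[
 K^g=\{(1,p)/g(p):p\in K\}
\]
is a convex body in a hyperplane of $\R^{d+1}$. We call it a \emph{projective image} of $K$, and we put
\[
 \asym^*K=\sup_g\asym K^g.
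\]
\end{Def}

The bodies $K^g$ are the bases of the cone over $K$, and $K^1$ is a copy of $K$. Viewed as functions of $p$, the effects on $K^g$ are the quotients $e/g$, where $e$ is an effect on $K$. Hence the transition matrices of $K^g$ are the matrices $(e_i(p_j)/g(p_j))$ with $\sum e_i=g$.

\begin{Pro}\label{link}
Let $e_1,\dots,e_k$ be effects on $K$ whose sum $g$ is positive at the points $p_1,\dots,p_l\in K$. Then $M=(e_i(p_j)/g(p_j))$ satisfies
\[
 \stor^*M\le\asym^*K+1.
\]
\end{Pro}

\begin{proof}
Take an admissible $w$ and $\varepsilon>0$, and put $g'=\varepsilon+\sum w_ie_i$. The functions $w_ie_i/g'$ and $\varepsilon/g'$ form a measurement on $K^{g'}$. By \eqref{basic},
\[
 \sum_i\max_j\frac{w_ie_i(p_j)}{g'(p_j)}\le\stor K^{g'}\le\asym^*K+1.
\]
The left hand side tends to $\stor M^w$ as $\varepsilon\to0$.
\end{proof}

\section{Bounding the signaling dimension by asymmetry}

The $n$-level quantum system has signaling dimension $n$ \cite{FW}, and every ellipsoid has signaling dimension $2$ \cite{F}. In both cases the lower bound in \eqref{basic} is attained, and the proofs use multilinear forms special to these bodies. For general bodies, the upper bounds in \cite{F,KD} are $d$ or $d+1$. Frenkel \cite{F} pointed out the lack of strong general theorems. Kai and Dall'Arno \cite{KD} settled the planar case and asked for a geometric description of the signaling dimension in arbitrary dimension.

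Asymmetry alone cannot give such a description. Bencze and Frenkel \cite{BF} proved that the $d$-dimensional cross-polytope, whose asymmetry is $1$, has signaling dimension $\log_2d+O(1)$. Our starting point is a property of the channel behind their lower bound: postselection raises its storability from $2$ up to that very lower bound (see Proposition~\ref{codes} and the paragraph after it). We show that a large signaling dimension can always be detected in this way. Put
\[
 \kappa=\frac{\eu}{\eu-1}=1.581\ldots.
\]

\begin{Th}\label{bodies}
For every convex body $K$,
\[
 \asym^*K+1\le\max_g\signdim K^g\le\bigl\lceil\kappa\,(\asym^*K+2)\bigr\rceil,
\]
where the maximum is over all projective images of $K$. In particular, the upper bound holds for $\signdim K$.
\end{Th}

The lower bound is \eqref{basic}, applied to each $K^g$. By Proposition~\ref{link}, the upper bound follows from the next theorem, which involves no geometry.

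\begin{Th}\label{channels}
If a stochastic matrix $M$ has $\stor^*M\le r$, then
\[
 \signdim M\le\lceil\kappa\,(r+1)\rceil.
\]
\end{Th}

The bound depends neither on the number of inputs nor on the number of outputs. Consequently, on any class of channels closed under postselection, no-signaling correlations reduce the worst-case number of messages by at most a constant factor.

When the ordinary storability is small compared to $r$, the factor $\kappa$ can be replaced by a factor close to $1$.

\begin{Th}\label{refined}
If $\stor M\le s$ and $\stor^*M\le r$, then
\[
 \signdim M<r+s+4+s\ln\left(1+\frac{r+2}{s}\right).
\]
In particular, if $K$ is centrally symmetric and $r=\asym^*K+1$, then $\signdim K<r+2\ln(r+4)+5$.
\end{Th}

\subsection{Lower bounds}

We first give two examples that limit possible improvements of Theorems \ref{channels} and~\ref{refined}. For a linear code $W\le\F_2^N$, let $M_W$ be the matrix with $N$ rows whose columns are the uniform distributions on the supports of the nonzero codewords.

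\begin{Pro}\label{codes}
If $\dim W=r\ge1$, then $\stor^*M_W=r\le\signdim M_W$.
\end{Pro}

\begin{proof}
Some nonzero codeword vanishes on any given $r-1$ coordinates. A random set satisfying \eqref{Hall} almost surely meets the support of every nonzero codeword, so $\signdim M_W\ge r$.

For positive weights $w$,
\[
 \stor M_W^w=\sum_i\frac{w_i}{\min\{w(\supp c):c\in W,\ c_i\ne0\}},
\]
where $w(S)=\sum_{i\in S}w_i$, and coordinates vanishing on $W$ are omitted. Choose a nonzero codeword $c$ that minimizes $w(\supp c)$. The terms with $i\in\supp c$ add up to $1$. Deleting these coordinates leaves the usual residual code, which has smaller dimension, and it does not decrease the other terms. By induction, the sum is at most $r$.

Finally, choose $r$ coordinates on which $W$ projects onto $\F_2^r$. Give them weight $1$ and let the other weights tend to $0$. Each of the $r$ corresponding terms tends to $1$.
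\end{proof}

Let $W$ consist of the affine functions on $\F_2^{r-1}$, where $r\ge2$. Then $M_W$ is the transition matrix used in \cite[Theorem 2.2]{BF} for the cross-polytope of dimension $2^{r-1}-1$, with one additional column for the center. Its storability is $2$. So the leading term $r$ in Theorem~\ref{refined} is optimal for channels with $s=2$.

Without a restriction on $s$, the leading constant for channels must exceed~$1$.

\begin{Pro}\label{blocks}
Let $M$ be block diagonal with $N$ blocks equal to
\[
 A=\frac15\begin{pmatrix}1&2&2\\2&1&2\\2&2&1\end{pmatrix}.
\]
Then $\stor^*M\le4N/3$ and $\signdim M\ge7N/5$. Hence $\kappa$ cannot be replaced by a number smaller than $21/20$ in Theorem~\ref{channels}.
\end{Pro}

\begin{proof}
Since $\stor^*$ is additive over the blocks, we bound it for $A$. By symmetry, assume $w_1\ge w_2\ge w_3>0$, and put $x=w_1$, $y=w_2+w_3$. Rows $2$ and $3$ of $A^w$ attain their maxima in column $1$, and all entries of row $1$ are at most $2x/(2x+y)$. Thus
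\[
 \stor A^w\le\frac{2x}{2x+y}+\frac{2y}{x+2y}
 =1+\frac{3xy}{2x^2+5xy+2y^2}\le\frac43.
\]

Let $X$ satisfy \eqref{Hall}. It meets every block almost surely. For each row $i$ of a block, it misses the other two rows of that block with probability at most $1/5$, as we see from column $i$. So $X$ has at least $2-3/5=7/5$ elements in each block on average.
\end{proof}

\subsection{Upper bound}

We construct $X$ by deleting rows one at a time and reweighting the survivors. The scheme is modeled on the reverse iterative volume sampling of Derezi\'nski and Warmuth \cite{DW}, with the row maxima of $M^w$ in place of leverage scores. Their analysis rests on determinants, which are not available here. We follow instead the biased proportion
\[
 \Psi_\sigma(x)=\frac{x(S)}{x(S)+\sigma\,x(S^c)}.
\]
Here $x$ is a nonzero vector with nonnegative entries, $S$ is a fixed set of indices, $x(S)=\sum_{i\in S}x_i$, and $\sigma>0$. Let $\Psi_0(x)$ be the limit as $\sigma\to0$, which is the indicator of $x(S)>0$. Note that $\Psi_\sigma$ is nonincreasing in $\sigma$.

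The values $\sigma=1$ and $\sigma=0$ correspond to the two sides of \eqref{Hall}. The next lemma shows that the loss caused by one deletion can be paid for by a small decrease of $\sigma$.

\begin{Lem}\label{step}
Let $x_1,\dots,x_k\ge0$ have sum $Z>0$, and let $\rho,\delta>0$. Let $\pi$ be a probability vector with all $\pi_i<1$ such that
\begin{equation}\label{hyp}
 \frac{\pi_i}{1-\pi_i}\le\rho,\qquad
 \frac{\pi_i}{1-\pi_i}\,x_i\le\delta\,(Z-x_i)\qquad(1\le i\le k).
\end{equation}
Draw an index $I$ with law $\pi$. Put $x'_I=0$ and $x'_i=x_i/(1-\pi_i)$ for $i\ne I$. Then $x'\ne0$ almost surely, and for all $S$ and all $\sigma\ge0$,
\[
 \E\,\Psi_\sigma(x')\ge\Psi_\tau(x),\quad\text{where}\quad
 \tau=\sigma\left(1+\frac{\rho^2}4\right)+\delta\max\{1,\sigma(1+\rho)\}.
\]
\end{Lem}

\begin{proof}
If $x_i=Z$, then \eqref{hyp} forces $\pi_i=0$; so $x'\ne0$ almost surely. Put $a=x(S^c)$, $b=x(S)$ and $c=\sigma a$. The claim is trivial if $a=0$ or $b=0$, and the case $\sigma=0$ follows by taking a limit. We may therefore assume that $a,b,c>0$.

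Set $y_i=x_i/(1-\pi_i)$ for $i\in S$ and $y_i=\sigma x_i/(1-\pi_i)$ for $i\notin S$. Put
\begin{gather*}
 \beta=\sum_{i\in S}\pi_iy_i,\qquad \gamma=\sum_{i\notin S}\pi_iy_i,\\
 B=y(S)=b+\beta,\qquad C=y(S^c)=c+\gamma,\qquad D=B+C.
\end{gather*}
The two error terms of the proof are
\[
 \eta=\min\bigl\{\beta,\ \delta\max\{a,C\}\bigr\},\qquad
 \theta=\min\left\{\gamma,\ \frac{\gamma^2}{4c}\right\}.
\]
By \eqref{hyp} we have $\gamma\le\rho c$, whence $c+\eta+\theta\le\tau a$. So it suffices to prove that
\begin{equation}\label{goal}
 \E\,\Psi_\sigma(x')\ge\frac b{D_0+\theta},\qquad\text{where } D_0=b+c+\eta.
\end{equation}

On the event $I=i$, the value of $\Psi_\sigma(x')$ is
\begin{align*}
 \frac{B-y_i}{D-y_i}&=\frac BD-\frac{Cy_i}{D^2}-\frac{Cy_i^2}{D^2(D-y_i)}&&\text{if } i\in S,\\
 \frac{B}{D-y_i}&=\frac BD+\frac{By_i}{D^2}+\frac{By_i^2}{D^2(D-y_i)}&&\text{if } i\notin S.
\end{align*}
Averaging, and using $BD-C\beta=bD+B\beta$, we get
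\begin{equation}\label{expansion}
 D^2\,\E\,\Psi_\sigma(x')=bD+B(\beta+\gamma)
 -\sum_{i\in S}\frac{C\pi_iy_i^2}{D-y_i}
 +\sum_{i\notin S}\frac{B\pi_iy_i^2}{D-y_i}.
\end{equation}

We estimate the two sums. Let $i\in S$ and $t=B-y_i$, so that $t\ge b-x_i\ge0$ and $D-y_i=C+t$. We have $\pi_iy_i\le\beta$, and \eqref{hyp} gives $\pi_iy_i\le\delta(a+t)$. Since $C(a+t)/(C+t)$ is a weighted mean of $a$ and $C$, it follows that
\[
 \frac{C\pi_iy_i}{D-y_i}\le\eta.
\]
Thus the first sum in \eqref{expansion} is at most $B\eta$.

The function $t\mapsto t^2/(D-t)$ is convex on $[0,D)$. Apply Jensen's inequality to the random variable that equals $y_I$ if $I\notin S$ and $0$ otherwise. Its mean is $\gamma$, so the second sum in \eqref{expansion} is at least
\[
 \frac{B\gamma^2}{D-\gamma}=\frac{(b+\beta)\gamma^2}{b+\beta+c}
 \ge\frac{b\gamma^2}{b+c}\ge\frac{b\gamma^2}{D_0}.
\]

Put $z=D-D_0=\beta+\gamma-\eta$, and note that $\gamma\le z\le\beta+\gamma$. We have shown that $D^2\,\E\,\Psi_\sigma(x')\ge bD+Bz+b\gamma^2/D_0$. Multiply by $D_0$ and subtract $bD^2$. Since $BD_0-bD=\beta c-b\gamma+B\eta$, we obtain
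\begin{equation}\label{loss}
 D^2\bigl(D_0\,\E\,\Psi_\sigma(x')-b\bigr)\ge z(\beta c-b\gamma)+b\gamma^2.
\end{equation}
If $\beta c\ge b\gamma$, then the right hand side is nonnegative. Otherwise it is at least
\[
 (\beta+\gamma)(\beta c-b\gamma)+b\gamma^2\ge c\beta^2-b\gamma\beta
 \ge-\min\left\{b\gamma\beta,\ \frac{b^2\gamma^2}{4c}\right\}\ge-bD\theta.
\]
In both cases, \eqref{loss} and $D\ge D_0+\gamma\ge D_0+\theta$ yield
\[
 D_0\,\E\,\Psi_\sigma(x')\ge b\left(1-\frac\theta D\right)\ge\frac{bD_0}{D_0+\theta}.
\]
This is \eqref{goal}.
\end{proof}

We need a single law $\pi$ that satisfies \eqref{hyp} for all columns at once. This is where storability enters. For $r\ge1$ and an integer $k>r+1$, put
\[
 \delta_k=\frac r{(k-1)(k-r)},\qquad \rho_k=\frac{2k-r-1}{(k-1)(k-r-1)}.
\]

\begin{Lem}\label{law}
If $m_1,\dots,m_k\in[0,1]$ have sum at most $r$, then there is a probability vector $\pi$ with all $\pi_i<1$ such that
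\[
 \frac{\pi_i}{1-\pi_i}\le\rho_k,\qquad
 \frac{\pi_i}{1-\pi_i}\,m_i\le\delta_k(1-m_i)\qquad(1\le i\le k).
\]
\end{Lem}

\begin{proof}
The second inequality says that $\pi_i\le P(m_i)$, where
\[
 P(m)=\frac{\delta_k(1-m)}{m+\delta_k(1-m)}.
\]
As $0<\delta_k<1$, the function $P$ is nonnegative and convex on $[0,1]$. Its tangent line at $m=r/k$ is
\[
 \ell(m)=\frac1k+\frac{k-1}{r(k-r)}\left(\frac rk-m\right).
\]
We have $\sum_i\ell(m_i)\ge1$, so there is a probability vector with $\pi_i\le\max\{\ell(m_i),0\}$. Then $\pi_i\le P(m_i)$ by convexity. Moreover,
\[
 \pi_i\le\ell(0)=\frac{2k-r-1}{k(k-r)}=\frac{\rho_k}{1+\rho_k}<1,
\]
which gives the first inequality.
\end{proof}

\begin{Pro}\label{process}
Let $\stor^*M\le r$, and let $n>r$ be an integer. Suppose that the numbers $\sigma_k\in[0,\Lambda]$, $k\ge n$, satisfy
\begin{equation}\label{schedule}
 \sigma_k-\sigma_{k-1}\ge\frac{\sigma_{k-1}\rho_k^2}4
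 +\delta_k\max\{1,\sigma_{k-1}(1+\rho_k)\}\qquad(k>n).
\end{equation}
Then there is a random set $X$ of at most $n$ rows such that, for all $j$ and $S$,
\[
 \Prob(X\cap S\ne\emptyset)\ge\frac t{t+\Lambda(1-t)},\qquad\text{where } t=M_j(S).
\]
\end{Pro}

\begin{proof}
Note that $r\ge\stor M\ge1$. Let $M$ have $N$ rows. If $N\le n$, take all of them. Otherwise we construct random admissible weights $w^{(N)},w^{(N-1)},\dots,w^{(n)}$ with $|\supp w^{(k)}|=k$, starting from $w^{(N)}=(1,\dots,1)$.

Suppose that $w=w^{(k)}$ is given and $k>n$. The numbers $m_i=\max_jM^w_{ij}$, $i\in\supp w$, have sum at most $r$. Choose $\pi$ by Lemma~\ref{law} and draw $I\in\supp w$ with law $\pi$. To get $w^{(k-1)}$, replace $w_I$ by $0$ and every other positive weight $w_i$ by $w_i/(1-\pi_i)$. At the end, put $X=\supp w^{(n)}$.

Now fix $j$ and $S$, and let $x^{(k)}_i=w^{(k)}_iM_{ij}$. In the step just described, $x=x^{(k)}$ satisfies $x_i\le m_iZ$, where $Z=\sum x_i>0$. Therefore
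\[
 \frac{\pi_i}{1-\pi_i}\,x_i\le\delta_k(1-m_i)Z\le\delta_k(Z-x_i),
\]
and Lemma~\ref{step} applies. It shows that $x^{(k-1)}\ne0$. As $j$ is arbitrary, $w^{(k-1)}$ is admissible. Together with \eqref{schedule}, the lemma also gives
\[
 \E\bigl[\Psi_{\sigma_{k-1}}(x^{(k-1)})\bigm|w^{(k)}\bigr]\ge\Psi_{\sigma_k}(x^{(k)}).
\]
Since $\Psi_{\sigma_n}(x^{(n)})$ is at most $1$ and vanishes when $X\cap S=\emptyset$, we conclude that
\[
 \Prob(X\cap S\ne\emptyset)\ge\E\,\Psi_{\sigma_n}(x^{(n)})
 \ge\Psi_{\sigma_N}(x^{(N)})\ge\frac t{t+\Lambda(1-t)}.\qedhere
\]
\end{proof}

It remains to choose the numbers $\sigma_k$. In the next two proofs we abbreviate $u=k-1$ and $v=k-1-r$. Then $v+1\le u$, and
\begin{equation}\label{uv}
 \delta_k=\frac r{u(v+1)},\qquad \rho_k=\frac{u+v+1}{uv}\le\frac2v.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{channels}]
Let $n=\lceil\kappa(r+1)\rceil$ and
\[
 \sigma_k=1+\ln\left(1-\frac{r+1}k\right)\qquad(k\ge n).
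\]
By the choice of $\kappa$, we have $0\le\sigma_k\le1$. Let $k>n$, so that $v>1$. Then $\sigma_{k-1}\le1-(r+1)/u=(v-1)/u$, and \eqref{uv} gives
\[
 \sigma_{k-1}(1+\rho_k)\le\frac{(v-1)(v+2)}{uv}\le\frac{v+1}u\le1,
 \qquad
 \frac{\sigma_{k-1}\rho_k^2}4\le\frac1{uv}.
\]
So the right hand side of \eqref{schedule} is at most $(r+1)/(uv)$. The left hand side is
\[
 \ln\frac{uv}{(u+1)(v-1)}=-\ln\left(1-\frac{r+1}{uv}\right)\ge\frac{r+1}{uv}.
\]
Hence Proposition~\ref{process} applies with $\Lambda=1$ and yields \eqref{Hall}. By Proposition~\ref{hall}, $\signdim M\le n$.
\end{proof}

For Theorem~\ref{refined}, we delete more rows and make up the deficit with independent samples.

\begin{proof}[Proof of Theorem~\ref{refined}]
Let $n=\lceil r+2+s\rceil$ and
\[
 \Lambda=\frac n{n-r-2}\le1+\frac{r+2}s,\qquad
 \sigma_k=\Lambda\left(1-\frac{r+2}k\right)\qquad(k\ge n).
\]
Then $1\le\sigma_k\le\Lambda$. For $k>n$ we have $v>2$. Using \eqref{uv} and $u=v+r\ge r+1$, we get
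\begin{align*}
 \frac{\rho_k^2}4+\delta_k(1+\rho_k)
 &\le\frac1{uv}\left(r+1+\frac{2r}v\right)\le\frac{r+1}{u(v-2)}\\
 &\le\frac{r+2}{(u+1)(v-2)}=\frac{\sigma_k}{\sigma_{k-1}}-1.
\end{align*}
This proves \eqref{schedule}. Let $X$ be given by Proposition~\ref{process}. Fix $j$ and $S$, and put $t=M_j(S)$. The weighted inequality between the arithmetic and geometric means gives
\[
 \Prob(X\cap S=\emptyset)\le\frac{1-t}{t/\Lambda+1-t}\le(1-t)\Lambda^t.
\]

Independently of $X$, take $\lceil s\ln\Lambda\rceil$ independent samples from the law $\mu_i=\max_{j'}M_{ij'}/\stor M$, and let $Y$ be the set of sampled rows. Since $\mu(S)\ge t/s$, we have $\Prob(Y\cap S=\emptyset)\le\Lambda^{-t}$. So $X\cup Y$ satisfies \eqref{Hall}, and
\[
 \signdim M\le n+\lceil s\ln\Lambda\rceil<r+s+4+s\ln\Lambda.
\]
The statement on centrally symmetric bodies is the case $s=2$, by \eqref{basic} and Proposition~\ref{link}.
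\end{proof}

\section{Special classes of state spaces}

\subsection{Homogeneous cones and barriers}

A cone is \emph{homogeneous} if its linear automorphisms act transitively on its interior. In this case no maximization over projective images is needed.

\begin{Cor}\label{homog}
If the effect cone of $K$ is homogeneous, then
\[
 \asym K+1\le\signdim K\le\lceil\kappa\,(\asym K+2)\rceil.
\]
\end{Cor}

\begin{proof}
If an automorphism of the effect cone takes $1$ to $g$, then its adjoint maps $K^g$ onto $K^1$. So all projective images of $K$ are affinely equivalent, and Theorem~\ref{bodies} applies.
\end{proof}

For the $n$-level quantum system, the bound $\stor K\le n$ is just the inequality $\sum\|E_i\|\le\sum\operatorname{tr}E_i=n$ for a positive operator valued measure $(E_i)$. Thus this inequality and homogeneity already imply the theorem of Frenkel and Weiner \cite{FW} up to a constant factor.

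\begin{Cor}\label{barrier}
If the effect cone of $K$ has a $\nu$-logarithmically homogeneous self-concordant barrier in the sense of \cite{NN}, then $\signdim K\le\lceil\kappa(\nu+1)\rceil$.
\end{Cor}

\begin{proof}
Let $\varphi$ be the barrier and let $g$ be a strictly positive effect. We use two standard properties of the linear functional $\lambda=-D\varphi(g)$; see \cite[Lemma 2.3]{S}. First, $\lambda(g)=\nu$. Second, $e\le\lambda(e)g$ on $K$ for every effect $e$. If $\sum e_i=g$, it follows that $\sum_i\max_K(e_i/g)\le\sum_i\lambda(e_i)=\nu$. Hence $\asym^*K+1\le\nu$ by \eqref{basic}, and Theorem~\ref{bodies} applies.
\end{proof}

\begin{Rem}
The barrier parameter also governs the sparsification of sums in convex cones. This was shown by Saunderson \cite{S}; for bounds linear in $\nu$, see Friedland \cite[Theorem 3.6]{Fr} and the work of Liu cited there. Those theorems approximate a sum of elements of a cone, and may offer another route to Corollary~\ref{barrier} with some constant. The hypothesis of Theorem~\ref{bodies} is weaker: $\asym^*K$ can stay bounded while the best $\nu$ tends to infinity, as we see after Corollary~\ref{lp}.
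\end{Rem}

\subsection{Sections}

Theorem~\ref{bodies} has a purely affine counterpart. By a \emph{section} of $K$ we mean its intersection with an affine subspace of positive dimension that meets the interior of $K$. The body itself counts as a section.

\begin{Th}\label{sections}
Let $d\ge2$, and let $h$ be the supremum of the asymmetries of the hyperplane sections of $K$. Then $\asym^*K\le2h+1$, and
\[
 h+1\le\max_L\signdim L\le\lceil\kappa\,(2h+3)\rceil,
\]
where $L$ runs through all sections of $K$.
\end{Th}

\begin{proof}
Consider a projective image $K^g$. If $g$ is nonconstant, let $f=1/g$, which is an affine function on $K^g$. If $g$ is constant, let $f$ be any nonconstant affine function on $K^g$. Let $L_0$ be the subset of $K^g$ on which $f$ equals the mean of its minimum and maximum. In either case $g$ is constant on the corresponding hyperplane section of $K$, so $L_0$ is affinely equivalent to that section.

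Every point $q\in K^g$ can be joined to a minimizer or a maximizer of $f$ by a segment that meets $L_0$ in the half nearer to $q$. Hence the maximum of an effect on $K^g$ is at most twice its maximum on $L_0$. Therefore $\stor K^g\le2\stor L_0\le2(h+1)$, which proves that $\asym^*K\le2h+1$.

Now let $L$ be any section. As $L$ meets the interior of $K$, every effect on $L$ extends to an effect on $K$, by Krein's extension theorem for positive functionals. So every transition matrix $M$ of $L$ is of the form considered in Proposition~\ref{link}, and $\stor^*M\le2h+2$. Theorem~\ref{channels} gives the upper bound. The lower bound follows from \eqref{basic}.
\end{proof}

Frenkel \cite{F} proved that the unit ball of $\ell_p^d$ has signaling dimension at most $n$ if $p=n/(n-1)$ with $n$ even. Boundedness in $d$ holds much more generally.

\begin{Cor}\label{lp}
Let $1<p<\infty$. The signaling dimensions of all sections and all projective images of the unit ball of $\ell_p^d$ are bounded by a constant depending only on $p$.
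\end{Cor}

\begin{proof}
We may assume that $d\ge2$. For real $z$ and $y$, put
\[
 \Delta(z,y)=|z+y|^p-|z|^p-p\sgn(z)|z|^{p-1}y.
\]
For $y\ne0$, the ratio $\Delta(z,-y)/\Delta(z,y)$ is a continuous function of $z/y$, and it tends to $1$ as $z/y\to\pm\infty$. So it is bounded by some $c_p\ge1$. Since $\Delta$ is convex in $y$ and vanishes at $y=0$, we get $\Delta(z,-y/c_p)\le\Delta(z,y)$.

Let $H$ be a hyperplane that meets the interior of the ball, and let $z$ be the point of $H$ with the least norm. For $z+y\in H$, the linear terms cancel and
\[
 \|z+y\|_p^p=\|z\|_p^p+\sum_i\Delta(z_i,y_i).
\]
Thus $\|z-y/c_p\|_p\le\|z+y\|_p$, so the section by $H$ has asymmetry at most $c_p$. Now apply Theorems \ref{sections} and~\ref{bodies}.
\end{proof}

For $p\ne2$, Corollary~\ref{barrier} cannot give this. A barrier with parameter $\nu$ places a symmetric body within Banach--Mazur distance $O(\nu)$ of an ellipsoid \cite{NN}, whereas the distance from $\ell_p^d$ to $\ell_2^d$ is $d^{|1/2-1/p|}$. Both endpoints must be excluded in Corollary~\ref{lp}: $p=1$ by \cite{BF}, and $p=\infty$ because cutting a hypercube near a vertex gives a simplex.

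\begin{Rem}
The maximum in Theorem~\ref{bodies} cannot be dropped from the lower bound. The hypercube has signaling dimension $2$ \cite{KD,BF}, but every $d$-dimensional polytope has $\asym^*K=d$. Indeed, a complete flag of faces gives effects $e_0=1,e_1,\dots,e_d$ and points $p_0,\dots,p_d$ with $e_j(p_j)>0$ and $e_i(p_j)=0$ for $i>j$. For $g=\sum T^ie_i$, the transition matrix $(T^ie_i(p_j)/g(p_j))$ of $K^g$ tends to the identity as $T\to\infty$. So Theorem~\ref{bodies} does not improve on \eqref{basic} for polytopes, although Theorem~\ref{channels} still applies to their individual transition matrices.
\end{Rem}

For channels, the best constant lies between $21/20$ and $\kappa$. For convex bodies, we know of no example in which any loss beyond rounding occurs.

\begin{Que}
Is $\max_g\signdim K^g=\lceil\asym^*K\rceil+1$ for every convex body $K$?
\end{Que}

\section*{AI declaration}
This paper, including its proofs, was produced by an AI system, with \cite{BF} as its starting point.

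\end{document}
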